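# A Short Two-Sided Proof of the Valley Width Law for Pull-Push Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Dimlioglu and Choromanska on the Distributed Pull-Push Force (DPPF) algorithm. It asserts that the expected distance from each of $M$ workers to their average tends to $\lambda/\alpha+\mathcal O(\eta\sigma_0+M^{-1/2})$. The published proof uses two premises absent from the statement and establishes only an upper bound. We give a short proof of both bounds from weaker forms of those premises, and improve $M^{-1/2}$ to $M^{-1}$. The proof uses one identity for centered vectors and one projection. Counterexamples show that neither premise can be dropped, so the theorem is false under its printed hypotheses alone. Separately, we derive the width law from conditions on the stochastic gradients only.

## 1 Introduction

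Consider $M\ge2$ workers that minimize a loss $f:\mathbb R^d\to\mathbb R$ with step size $\eta$, using stochastic gradients that satisfy

$$\mathbb E\,g(x;\xi)=\nabla f(x),\qquad \mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma_0^2. \tag{1}$$

In DPPF [1], the workers communicate every $\tau$ steps. Each is then attracted to the average with strength $\alpha$ and repelled from it by a step of length $\lambda$. Let $r_k$ be a worker's expected distance to the average after round $k$, called the *valley width*. Theorem 1 of [1] states that (1) implies

$$\lim_{k\to\infty}r_k=\frac{\lambda}{\alpha}+\mathcal O\big(\eta\sigma_0+M^{-1/2}\big). \tag{2}$$

Our aim is a simple and complete proof of (2), with its hypotheses made explicit. The contributions are as follows.

- We prove both sides of (2), with a better dependence on $M$, under less than the published proof assumes (Theorem 1). Section A.1 contains the whole argument.
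- We show that (1) alone does not imply (2). The limit can also fail to exist, so we read (2) as a bound on every limit point of $r_k$ (Proposition 2).
- As a supplement, we prove the width law with no assumption on the trajectory, for bounded, Lipschitz stochastic gradients whose initial noise is symmetric and not too concentrated at zero (Theorem 3).

## 2 Related Work

**The Valley Width of DPPF.** The only earlier argument for (2) that we know is in [1, Appendix E.2]. It derives a vector recursion for the gap to the average, controls two error terms by separate lemmas, and applies the triangle inequality. This bounds $\limsup r_k$ from above, and the bound is then restated as an equality. A commented-out paragraph in the arXiv source suggests a scalar recursion for tightness but does not prove the error bounds it needs. We take the gap identities (3) below and the geometric summation from [1]. What we add is the projection that gives the lower bound, and a single standard identity in place of the two lemmas.

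**Worker Disagreement in Local Methods.** Soft attraction to a center appears in Elastic Averaging SGD [2]. Bounding worker drift through second moments of the gradients is standard for Local SGD [3]. Recent work relates disagreement to curvature [4], or maintains it deliberately to reach flatter minima [5]. These papers analyze other update rules.

**Interacting Unit Vectors.** The worker directions resemble a repulsive Kuramoto system. Two ideas from that literature guide Theorem 3: the length of the mean direction is monotone in the absence of noise (see [6] for the attractive case), and a majority cluster obstructs balance (see [7]). The use of an inverse moment to control directions after recentering is familiar from spatial sign statistics [8].

## 3 Preliminary

Fix $\alpha\in(0,1]$ and $\lambda>0$, and put $C=1-\alpha$. A bar denotes the average over workers. As in [1, Sections 3 and 6], all workers start at one point $x_0$ and draw independent samples from one distribution. Their joint law is therefore invariant under relabeling.

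In round $k\ge1$, worker $m$ takes $\tau$ SGD steps, whose stochastic gradients sum to $G_{m,k}$. It reaches $x_{m,k}=x^+_{m,k-1}-\eta G_{m,k}$, where $x_{m,0}^+=x_0$. Its gap, its direction and its DPPF update are

$$\Delta_{m,k}=\bar x_k-x_{m,k},\qquad u_{m,k}=\frac{\Delta_{m,k}}{\|\Delta_{m,k}\|},\qquad x^+_{m,k}=x_{m,k}+\alpha\Delta_{m,k}-\lambda u_{m,k}.$$

If a gap is zero, we take its direction to be a fixed unit vector. Set $\Delta^+_{m,k}=\bar x_k^+-x^+_{m,k}$. Subtracting each update from its average gives

$$\Delta_{m,k}=\Delta^+_{m,k-1}+\eta(G_{m,k}-\bar G_k),\qquad \Delta^+_{m,k}=C\Delta_{m,k}+\lambda(u_{m,k}-\bar u_k). \tag{3}$$

The width $r_k=\mathbb E\|\Delta^+_{m,k}\|$ is the same for every $m$, and $r_0=0$.

## 4 Theoretical Analysis

We use the following conditions, with constants $\sigma,c\ge0$.

- **(A)** $\mathbb E\|G_{m,k}\|^2\le\tau\sigma^2$ for all $m,k$.
- **(B)** $\mathbb E\langle u_{i,k},u_{j,k}\rangle\le c$ for all $i\ne j$ and all $k$.

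The published proof uses both in stronger form. The proof of its Lemma 1 sets $\mathbb E\|G_{m,k}\|^2=\tau\sigma_0^2$, which gives (A) with $\sigma=\sigma_0$. This does not follow from (1), because it omits the true gradients. If $\|\nabla f\|\le B$, then (1) does give (A) with $\sigma^2=\tau(\sigma_0^2+B^2)$.

The published proof also takes the directions to be independent and uniform on the sphere, which gives (B) with $c=0$. That premise cannot hold literally. Nonzero gaps that sum to zero never all lie in an open half-space through the origin, whereas independent uniform directions lie in a given one with probability $2^{-M}$. Condition (B) keeps the part that is needed.

**Theorem 1 (Two-Sided Valley Width).** *Under (A) and (B), for every $k$,*

$$\boxed{\;\Big|r_k-\frac\lambda\alpha\Big|\le(1-\alpha)^k\frac\lambda\alpha+\frac{\eta\sqrt\tau\,\sigma}{\alpha}+\frac\lambda\alpha\Big(c+\frac1M\Big).\;}$$

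*Conversely, under (A) alone, for $i\ne j$,*

$$\limsup_{k\to\infty}\mathbb E\langle u_{i,k},u_{j,k}\rangle\le\frac2\lambda\Big(\eta\sqrt\tau\,\sigma+2\limsup_{k\to\infty}\Big|r_k-\frac\lambda\alpha\Big|\Big).$$

With the values $\sigma=\sigma_0$ and $c=0$ used in [1], every limit point of $r_k$ equals $\lambda/\alpha+\mathcal O(\eta\sigma_0+M^{-1})$. This gives (2), and the width tends to $\lambda/\alpha$ as $\eta\to0$ and $M\to\infty$.

For (2) it is enough that (B) hold in all late rounds with $c=\mathcal O(\eta\sigma_0+M^{-1/2})$. By the converse, this is also necessary, given (A) with $\sigma=\sigma_0$. The next result shows that our departures from the printed statement are needed.

**Proposition 2 (Failure of the Printed Statement).** *Fix $\alpha\in(0,1)$ and $\lambda>0$, and let $\tau=1$. Each of the following occurs for a smooth loss with gradients satisfying (1).*

*(a) For any prescribed $p\in(0,1)$, condition (A) holds with $\sigma=\sigma_0=1$, and all limit points of $r_k$ tend to $4p(1-p)\lambda/\alpha$ as $\eta\to0$ and $M\to\infty$.*

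*(b) For any prescribed $\eta,\sigma_0>0$ and all $M$, condition (B) holds with $c=0$, and $r_k\le\lambda+\eta\sigma_0$ for all $k$.*

*(c) Both conditions hold with $\sigma=\sigma_0$ and $c=0$, and $r_k$ does not converge.*

Part (a) contradicts (2) whenever $p\ne1/2$. Part (b) contradicts it as $\sigma_0\to0$ and $M\to\infty$.

Condition (B), like the premise it replaces, concerns the whole trajectory. Our last result avoids it. For independent samples $\xi_1,\dots,\xi_\tau$, let $N=\sum_{t=1}^\tau\big(g(x_0;\xi_t)-\nabla f(x_0)\big)$.

**Theorem 3 (Valley Width from Symmetric Initial Noise).** *Suppose that (1) holds, that $\|g(x;\xi)\|\le B$, and that each $g(\cdot\,;\xi)$ is $L$-Lipschitz. Suppose also that $N$ and $-N$ have the same law and that $\kappa=\mathbb E\|N\|^{-1}<\infty$. Then*

$$\limsup_{k\to\infty}\Big|r_k-\frac\lambda\alpha\Big|=\mathcal O\big(\eta+M^{-1/2}\big),$$

*with a constant depending only on $\alpha,\lambda,\tau,B,L,\kappa$.*

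The conditions on $N$ hold, for example, if $d\ge2$ and the gradient noise at $x_0$ has a bounded symmetric density. All proofs are in the Appendix.

## 5 Final Remarks

**Limitations.** We do not prove (2) from (1) alone, since that implication is false. The error in Theorem 3 is of order $\eta+M^{-1/2}$, but its first term need not scale with $\sigma_0$. We do not treat the PAC-Bayes or optimization results of [1].

**Conclusion.** Up to the effect of the local steps, each round multiplies the width by $1-\alpha$ and adds $\lambda$, less a loss of order $\lambda\,\mathbb E\|\bar u_k\|^2$. The width therefore settles near $\lambda/\alpha$ exactly when the worker directions nearly cancel.

## Appendix A: Full Proofs

### A.1 Valley Width

*Proof of Theorem 1.* Write $R=\lambda/\alpha$, $\nu=\eta\sqrt\tau\,\sigma$ and $\beta_k=\mathbb E\|\bar u_k\|^2$. We omit the index $k$ on vectors. For $v=u$ or $v=G$, the quantity $\mathbb E\langle v_m,\bar v\rangle$ does not depend on $m$, so it equals its average $\mathbb E\|\bar v\|^2$. Hence

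$$\mathbb E\langle v_m,v_m-\bar v\rangle=\mathbb E\|v_m-\bar v\|^2=\mathbb E\|v_m\|^2-\mathbb E\|\bar v\|^2. \tag{4}$$

In the second identity of (3), bound the norm from below by the component along $u_m$, and from above by the triangle inequality:

$$C\|\Delta_m\|+\lambda\langle u_m,u_m-\bar u\rangle\;\le\;\|\Delta_m^+\|\;\le\;C\|\Delta_m\|+\lambda\|u_m-\bar u\|. \tag{5}$$

Take expectations. By (4) with $v=u$, the inner product has mean $1-\beta_k$, and $\mathbb E\|u_m-\bar u\|\le\sqrt{1-\beta_k}\le1-\beta_k/2$. By (3), (A) and (4) with $v=G$, the mean of $\|\Delta_m\|$ is within $\nu$ of $r_{k-1}$. Since $\lambda=R-CR$,

$$\tfrac12\lambda\beta_k-\nu\;\le\;(R-r_k)-C(R-r_{k-1})\;\le\;\lambda\beta_k+\nu. \tag{6}$$

Expanding the square gives $\beta_k=\frac1M+(1-\frac1M)\,\mathbb E\langle u_1,u_2\rangle\le\frac1M+c$. Therefore

$$|r_k-R|\le C|r_{k-1}-R|+\nu+\lambda(c+1/M),$$

and iterating from $r_0=0$ proves the bound. The converse follows from the left side of (6), because $\mathbb E\langle u_1,u_2\rangle\le\beta_k$. ∎

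### A.2 Counterexamples

*Proof of Proposition 2.*

**(a)** Let $d=1$, $f=0$ and $g(x;\xi)=\xi$. With probability $p$ the sample $\xi$ is uniform on $[0,1-p]$, and otherwise it is uniform on $[-p,0]$. It has mean zero and lies in an interval of length one, so (1) and (A) hold with $\sigma=\sigma_0=1$.

In the first round, $u_{m,1}=\operatorname{sign}(\xi_m-\bar\xi)$, regardless of $\eta$. The law of large numbers and the continuity of the law of $\xi$ give $\bar u_1\to2p-1$ in probability as $M\to\infty$. In every round, (3) gives

$$u_m\Delta_m^+=C|\Delta_m|+\lambda(1-u_m\bar u)\ge\lambda(1-|\bar u|)\ge0.$$

The next local step changes each gap by at most $\eta$. By induction, no direction ever changes on the event $\lambda(1-|\bar u_1|)>\eta$. The probability of this event tends to one as $\eta\to0$ and $M\to\infty$. Thus $\beta_k\to(2p-1)^2$ uniformly in $k$.

The display also shows that the left inequality in (5) is an equality. Hence $|r_k-Cr_{k-1}-\lambda(1-\beta_k)|\le\eta$. Iterating proves the claim, as $1-(2p-1)^2=4p(1-p)$.

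**(b)** Let $d=1$, $f(x)=x^2/(2\eta)$ and $g(x;\xi)=x/\eta+\xi$, with $\xi\sim\mathcal N(0,\sigma_0^2)$. Then $\Delta_m=\eta(\xi_m-\bar\xi)$ in every round. Two distinct gaps are jointly Gaussian and centered, with correlation $\varrho=-1/(M-1)$. By Sheppard's formula, the product of their signs has mean $\frac2\pi\arcsin\varrho<0$, which gives (B). The right side of (5), with (4) for $v=u$, gives $r_k\le\eta\sigma_0+\lambda$.

**(c)** Let $M=d=2$, $x_0=0$ and $f(x)=-x^{(1)}$, and let

$$g(x;\xi)=\Big(-1,\;\xi\cos\frac{\pi x^{(1)}}{2\eta}\Big),\qquad \xi\sim\mathcal N(0,1).$$

Both workers begin round $k$ with first coordinate $(k-1)\eta$, so noise is present exactly in the odd rounds. The two gaps are almost surely nonzero and opposite. Thus $\bar u_k=0$, and (1), (A) and (B) hold with $\sigma^2=\sigma_0^2=2$ and $c=0$.

By (3), the quantity $r_k-Cr_{k-1}-\lambda$ vanishes for even $k$. For odd $k$ it equals $C\,\mathbb E\varphi(\|\Delta^+_{m,k-1}\|)$, where $\varphi(z)=\mathbb E|z+\eta\xi/\sqrt2|-z$ is positive and decreasing. Theorem 1 gives $r^*=\sup_k r_k<\infty$. By Markov's inequality, the odd terms are at least $C\varphi(2r^*)/2>0$. So $r_k$ cannot converge. ∎

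### A.3 Persistence of Balance

This section is used only for Theorem 3. We first show that nearly balanced directions stay nearly balanced. The idea is that $\|\bar u\|$ can grow only when the directions are almost collinear. It then measures the excess of one cluster over the other, and workers cannot leave the smaller cluster.

**Lemma 4.** *Let $\varepsilon>0$. On any trajectory with $\eta\|G_{m,k}-\bar G_k\|\le\lambda\varepsilon$ for all $m,k$,*

$$\sup_k\|\bar u_k\|\le4a,\qquad\text{where } a=\max\{\|\bar u_1\|,\;36\sqrt\varepsilon/\alpha\}.$$

*Proof.* Rescale the gaps so that $\lambda=1$. We may assume $a\le1/4$. Put $K=3/\alpha$ and $\gamma=a^2/(16K^2)$, so that

$$\varepsilon\le\gamma/9,\qquad \gamma\le a/576.$$

Let primes denote the next round. By (3), each worker satisfies

$$\Delta'=\ell u-\bar u+e,\qquad \ell=C\|\Delta\|+1,\qquad\|e\|\le\varepsilon. \tag{7}$$

The first gaps have norm at most $\varepsilon$, and $\|\Delta'\|\le C\|\Delta\|+3$. Hence all gaps have norm at most $K$.

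**One-round estimates.** Write $b=\|\bar u\|$, $h=\langle u,\bar u\rangle$ and $\delta=u'-u$. Let $D^2$ be the average of $\|\delta\|^2$ over workers. Suppose that $b\le1.1a$, so that $\|\Delta'\|\ge1/2$ by (7). Taking the inner product of (7) with $\delta$ gives

$$\langle e-\bar u,\delta\rangle=\tfrac12(\|\Delta'\|+\ell)\|\delta\|^2.$$

Thus $\langle\bar u,\delta\rangle\le\varepsilon\|\delta\|-\frac34\|\delta\|^2$. Averaging, and using $\|\bar\delta\|\le D$,

$$b'^2-b^2=2\langle\bar u,\bar\delta\rangle+\|\bar\delta\|^2\le2\varepsilon D-\tfrac12D^2\le4\varepsilon^2-\tfrac14D^2. \tag{8}$$

Projecting (7) orthogonally to $u$ gives $\sqrt{b^2-h^2}\le\varepsilon+K\|\delta\|$, so

$$b^2-h^2\le2\varepsilon^2+2K^2\|\delta\|^2. \tag{9}$$

Also, $h'-h=\langle\delta,\bar u\rangle+\langle u',\bar\delta\rangle\le\varepsilon^2-\frac12\|\delta\|^2+D$. Combine this with $D\le\gamma+D^2/(4\gamma)$ and (8). The quantity $V=h+b^2/\gamma$ then satisfies

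$$V'-V\le\gamma+\varepsilon^2+4\varepsilon^2/\gamma-\tfrac12\|\delta\|^2\le2\gamma-\tfrac12\|\delta\|^2. \tag{10}$$

**A first exit.** From now on, subscripts denote rounds. We claim that $b_k^2\le a^2+a\gamma/4$ for all $k$, which proves the lemma. Suppose that this first fails in round $t+1$, and let $s\le t$ be the last round with $b_s\le a$. Estimates (8)–(10) apply through round $t$. By (8),

$$b_s\ge0.9a,\qquad b_t^2-b_s^2>a\gamma/4-4\varepsilon^2\ge0.24\,a\gamma. \tag{11}$$

The steps from $s$ and from $t$ both increase $b$, so (8) forces $D\le4\varepsilon$ at both. By (9),

$$\text{the average of } b^2-h^2 \text{ is at most } 34K^2\varepsilon^2 \text{ in rounds } s \text{ and } t. \tag{12}$$

**No worker changes sides.** We show that $h_s\le-b_s/2$ implies $h_t\le0$. Otherwise there are rounds $s\le i<j\le t$ with $h_i\le-b_s/2$, with $h_j>0$, and with $-b_s/2<h_k\le0$ for $i<k<j$.

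In these intermediate rounds $b_k\ge b_s$, so (9) gives $2K^2\|\delta\|^2\ge\frac34b_s^2-2\varepsilon^2\ge a^2/2$. That is, $\|\delta\|^2\ge4\gamma$. By (10), $V$ can increase only on the step from $i$, and by at most $2\gamma$. Since $b_j>a$,

$$0.45a<h_j-h_i\le2\gamma+(b_i^2-b_j^2)/\gamma\le2\gamma+a/4.$$

This contradicts $\gamma\le a/576$.

**Counting the sides.** The numbers $z=h/b\in[-1,1]$ have average $b$. Let $q$ be the fraction of workers with $z_s\le-1/2$. By the previous step, a fraction at least $q$ has $z_t\le0$. On $[-1,1]$,

$$1-2\cdot\mathbf 1_{\{z\le-1/2\}}-2(1-z^2)\;\le\;z\;\le\;1-2\cdot\mathbf 1_{\{z\le0\}}+(1-z^2).$$

Average the left inequality in round $s$ and the right one in round $t$, and subtract. The terms $1-2q$ cancel, and (12) gives

$$b_t-b_s\le\frac{102K^2\varepsilon^2}{b_s^2}\le\frac{126K^2\varepsilon^2}{a^2}\le\frac{126}{1296}\gamma<\frac\gamma{10}.$$

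Since $b_t+b_s\le2.1a$, we get $b_t^2-b_s^2\le0.21\,a\gamma$. This contradicts (11). ∎

*Proof of Theorem 3.* Let $N_m$ be the copy of $N$ formed from the first-round samples of worker $m$, and let $w_m=N_m/\|N_m\|$. The $w_m$ are independent, centered unit vectors, so $\mathbb E\|\bar w\|\le M^{-1/2}$.

All first-round local iterates lie within $\eta\tau B$ of $x_0$. The Lipschitz condition therefore gives

$$\|\Delta_{m,1}/\eta-N_m\|\le\|\bar N\|+2\eta\tau^2LB.$$

If $y=\|y\|u$ with $\|u\|=1$, the triangle inequality gives $\|N_m\|\,\|u-w_m\|\le2\|y-N_m\|$. We apply this with $y=\Delta_{m,1}/\eta$. The vector $\bar N-N_m/M$ is independent of $N_m$, and its expected norm is at most $B\sqrt{\tau/M}$. Hence

$$\mathbb E\|u_{m,1}-w_m\|\le\frac2M+2\kappa\Big(B\sqrt{\tau/M}+2\eta\tau^2LB\Big).$$

It follows that $\beta_1\le\mathbb E\|\bar u_1\|=\mathcal O(\eta+M^{-1/2})$. Lemma 4 with $\varepsilon=2\eta\tau B/\lambda$ now yields

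$$\sup_k\beta_k\le16\big(\beta_1+36^2\varepsilon/\alpha^2\big)=\mathcal O\big(\eta+M^{-1/2}\big).$$

Thus (B) holds with $c=\sup_k\beta_k$, and (A) holds with $\sigma=\sqrt\tau B$. Theorem 1 completes the proof. ∎
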